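\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs,algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Meta-LSEW: Optimal Transfer Regret for Adversarial Linear Contextual Bandits with Unknown Context Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
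A prior built from earlier tasks can reduce regret in adversarial linear contextual bandits (ALCBs). When the context distribution is unknown, however, the existing transfer guarantee grows as $n^{2/3}$ in the task length $n$ and depends on a condition number. Even for one task with $k$ actions in dimension $d$, attaining $\tO(\sqrt{dn\log k})$ regret in polynomial time without a context simulator has been an open problem. We propose Meta-LSEW, which combines least squares with exponential weights. If the losses of each task are fixed before it starts, its per-task regret is $\cO(\sqrt{dn\Gamma})$, where $\Gamma$ bounds the log loss of the prior on the optimal policy. The bound has no further logarithmic factor and needs no simulator or eigenvalue assumption. The uniform prior gives $\cO(\sqrt{dn\log k})$ and settles the open problem. We also learn the prior, with no margin or prior-accuracy condition, so that regret depends on the entropy of the true optimal actions across tasks. A lower bound shows that both rates are optimal up to constants for sufficiently long tasks.
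\end{abstract}

\noindent\textbf{Keywords:} Meta-learning, adversarial linear contextual bandits, unknown context distribution, least squares, minimax regret

\section{Introduction}
In an adversarial linear contextual bandit (ALCB), the learner is repeatedly offered a random set of $k$ vectors in $\R^d$. It selects one and observes only the loss of that vector, under a linear function that may change in every round \cite{NO}. The usual loss estimator inverts the second moment of the selected vector. This matrix depends on the context distribution, and the need to estimate it is the main obstacle when that distribution is unknown.

Li, Xu and Xie \cite{LXX} introduced an online-within-online version of the problem, with $m$ tasks of $n$ rounds. Their algorithm, Meta-LinEXP3, starts each task from a prior. Their main theorem concerns tasks whose losses are fixed before the task begins. It assumes a margin condition and an accurate prior, and derives a bound $B_s$ on the log loss of the prior in task $s$. For an unknown context distribution, the resulting regret has leading order $n^{2/3}\sum_sB_s^{1/3}$, with a moment-estimation term that depends on the smallest eigenvalue of the context second moment. The order $\sqrt n\sum_s\sqrt{B_s}$ is obtained only with a known distribution and exact policy moments, and its constant contains a condition number.

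Known single-task methods do not close this gap at the optimal rate. Without a simulator, the best polynomial-time bound we know of is $\tO(\min\{d^2\sqrt n,\sqrt{d^3n\log k}\})$, due to van Erven et al.\ \cite{vE}. They work with an oblivious adversary and ask whether $\tO(\min\{d\sqrt n,\sqrt{dn\log k}\})$ is attainable, even in time polynomial in $d$, $k$ and $n$.

\textbf{Contributions.} We allow any unknown distribution of context sets. For losses in $[-1,1]$, our results are as follows.
\begin{enumerate}
\item We give a polynomial-time inner learner with regret at most $20\sqrt{dn\bar\Gamma}$ for any prior of transfer complexity at most $\bar\Gamma$ (Theorem~\ref{thm:task}). This answers the question of \cite{vE} for $\mathrm{poly}(d,k,n)$ time (Corollary~\ref{cor:single}).
\item Under the hypotheses of the main theorem of \cite{LXX}, we obtain total regret at most $20\sqrt{dn}\sum_s\sqrt{B_s}$ without knowing the distribution (Theorem~\ref{thm:transfer}). There is no eigenvalue condition, feasibility condition or remainder term.
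\item We give an outer learner that needs no margin or prior-accuracy assumption. As $m$ grows, its regret per task is $\cO(\sqrt{dnH}+d)$, where $H$ is the entropy of the optimal action across tasks (Theorem~\ref{thm:learn} and Corollary~\ref{cor:adapt}).
\item We prove matching lower bounds inside the model of \cite{LXX}. They hold even for a learner that knows the distribution (Theorem~\ref{thm:lower}).
\end{enumerate}
Our proofs require the losses to be fixed at the start of each task, as in the transfer theorem of \cite{LXX} and in \cite{vE,Khodak}. The per-task bounds of \cite{LXX} also allow an adversary that adapts within a task, and we do not improve that case.

Section~2 discusses earlier work and Section~3 sets up the problem. Section~4 describes the algorithm, Section~5 states the guarantees, and Section~6 concludes. All proofs are in Appendix~\ref{app}.

\section{Related Work}
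\textbf{Adversarial Linear Contextual Bandits.}
Neu and Olkhovskaya \cite{NO} treated known context distributions and introduced the ghost-sample argument that we use. With a simulator, Dai et al.\ \cite{Dai} reached $\tO(\sqrt{dn\log k})$. Ito \cite{Ito} determined the minimax rate when the distribution is available. With neither resource, Liu, Wei and Zimmert \cite{LWZ} obtained $\tO(d^2\sqrt n)$ in polynomial time and $\tO(d\sqrt n)$ in time $n^{\Omega(d)}$. The algorithm of \cite{vE} needs only a linear optimization oracle, whereas ours enumerates the actions. Its approach has since been extended to linear MDPs, with a larger power of $d$ \cite{LWZhou}. The recent optimal rate for general policy classes \cite{BH} assumes that contexts can be sampled. Schneider and Zimmert \cite{SZ} obtained $\tO(\sqrt{dn})$ without a simulator when all contexts are standard basis vectors.

\textbf{Meta-Learning for Bandit Problems.}
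Osadchiy et al.\ \cite{Osadchiy} and Khodak et al.\ \cite{Khodak} study adversarial tasks with a fixed action set. For multi-armed bandits, the bounds of \cite{Khodak} involve the entropy of the estimated optimal arms, or of the true optimal arms under a gap assumption. We handle true optima with random action sets and no gap. For fixed arms, their Tsallis-entropy bounds can be smaller than our Shannon-entropy bound. To our knowledge, \cite{LXX} is the only earlier treatment of transfer in ALCBs.

\textbf{Sources of the Techniques.}
From \cite{SZ} we take the device of freezing a policy for an epoch and thinning the observations so that they follow it. Maynard-Zhang et al.\ \cite{MZ} play a fixed design in random order, which makes least squares unbiased in non-stationary best-arm identification. We use the same symmetry for a random, possibly singular design. Adding the query point to the Gram matrix is due to Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW}, and averaging leverages over exchangeable points appears in \cite{FW}. Optimistically biased estimates go back to \cite{Auer}. Our outer learner mixes past posteriors \cite{BW}, and its analysis uses Elias's entropy bound for recurrence times \cite{Elias}. The new steps are the bias and variance bounds of Lemma~\ref{lem:est} and their use in Lemma~\ref{lem:epoch} to track a full-information learner.

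\section{Preliminaries}
\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, and $W^\dagger$ is the pseudoinverse of $W$. Logarithms are natural unless a base is shown. A \emph{policy} maps a context set $\cB=(b_1,\dots,b_k)\in(\R^d)^k$ to an action in $[k]$. A \emph{kernel} $q(\cdot\mid\cB)$ maps it to a distribution on $[k]$. All such maps are measurable. The entropy of a distribution $u$ is $\mathrm{Ent}(u)=-\sum_au(a)\log u(a)$.

\subsection{Online-within-Online ALCB Problem}
Let $\cP$ be an unknown distribution on $(\R^d)^k$, with $k\ge2$. Before task $s\in[m]$, the environment fixes hidden vectors $\theta_{s,1},\dots,\theta_{s,n}\in\R^d$. They may depend on everything that happened in earlier tasks. Let $\cF_{s,t}$ be generated by these vectors and by the whole interaction before round $t$ of task $s$, including the learner's past coins. In that round:
\begin{enumerate}
\item A set $\cB_{s,t}=(b_{s,t,a})_{a\in[k]}\sim\cP$ is drawn independently of $\cF_{s,t}$ and revealed.
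\item The learner chooses $A_{s,t}\in[k]$, using fresh randomness.
\item It observes $\ell_{s,t}$, where $\E[\ell_{s,t}\mid\cF_{s,t},\cB_{s,t},A_{s,t}]=\ip{b_{s,t,A_{s,t}}}{\theta_{s,t}}$.
\end{enumerate}
The oblivious-task model of \cite{LXX} is the case of noiseless losses and a product law $\cP=\mathcal D^k$.

For an $\cF_{s,1}$-measurable policy $\pi$, define
\[
\Reg_s(\pi)=\E\sum_{t=1}^n\ip{b_{s,t,A_{s,t}}-b_{s,t,\pi(\cB_{s,t})}}{\theta_{s,t}}.
\]
Let $\Theta_s=n^{-1}\sum_t\theta_{s,t}$, and let $\pi_s(\cB)$ be the smallest index minimizing $\ip{b_a}{\Theta_s}$. This policy maximizes $\Reg_s(\pi)$. Hence $\Reg_s:=\Reg_s(\pi_s)$ is at least the regret against any fixed policy. We set $\Reg_{1:m}=\sum_s\Reg_s$.

\section{The Meta-LSEW Algorithm}
\subsection{Overall Algorithm Structure}
The inner learner, least-squares exponential weights (LSEW), divides a task into epochs. In each epoch it freezes a reference kernel $q$ and plays a small exponential tilt of it. It discards observations at random so that the recorded contexts are i.i.d. At the end of the epoch it updates $q$ with an optimistic estimate of the epoch's loss. Algorithm~\ref{alg} gives the procedure. The functions $f_j\in[-2,2]$ and $g_j\in[0,1]$ are defined in Section~\ref{sec:est}, and $f_0=0$.

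\begin{algorithm}[t]
\caption{Meta-LSEW}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Loss bound $Y$ and integer epoch lengths $N_s\ge1$.
\FOR{task $s=1,\dots,m$}
\STATE Obtain a prior kernel $r_s$, either supplied or computed by \eqref{eq:mix}.
\STATE Set $q=r_s$ and $\eta=1/(6N_s)$. Cut the task into epochs of $N_s$ rounds, the last possibly shorter.
\FOR{each epoch, of length $\tau\le N_s$}
\FOR{$i=1,\dots,\tau$}
\STATE Observe $\cB_i$ and draw $A_i\sim p_i(\cdot\mid\cB_i)$, where
\[p_i(a\mid\cB)\propto q(a\mid\cB)\exp[-\eta(i-1)f_{i-1}(b_a)].\]
\STATE Observe $\ell_i$. Draw $\xi_i\in\{0,1\}$ with mean $q(A_i\mid\cB_i)/(2p_i(A_i\mid\cB_i))$.
\STATE Record $x_i=\xi_ib_{i,A_i}$ and $y_i=\xi_i\ell_i/Y$.
\ENDFOR
\STATE Set $\widetilde f=f_\tau-\frac32g_\tau$. Replace $q$ by $q^+(a\mid\cB)\propto q(a\mid\cB)\exp[-\eta\tau\widetilde f(b_a)]$.
\ENDFOR
\STATE Store the task summary $w_s(a\mid\cB)=\prod_{\text{epochs}}\exp[-\eta\tau\widetilde f(b_a)]$.
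\ENDFOR
\end{algorithmic}
\end{algorithm}

The exponent defining $p_i$ lies in $[-1/3,1/3]$. Therefore $p_i\ge e^{-2/3}q\ge q/2$, and the coin $\xi_i$ is well defined.

\subsection{Loss Estimator}\label{sec:est}
After $j$ rounds of the current epoch, let $V_j=\sum_{i\le j}x_ix_i^T$. For $x\in\R^d$, define the leverage and the prediction
\begin{equation}\label{eq:est}
g_j(x)=x^T(V_j+xx^T)^\dagger x,\qquad
\widehat f_j(x)=x^T(V_j+xx^T)^\dagger\sum_{i\le j}x_iy_i.
\end{equation}
Let $f_j(x)$ be $\widehat f_j(x)$ clipped to $[-2,2]$.

This estimator targets the average loss so far in the epoch. Because the recorded contexts are exchangeable, each is equally likely to have met each loss vector. As a result, the bias and the mean squared error are both at most a constant times the expected leverage, whose average under $q$ is $\cO(d/j)$. The Gram matrix need not approximate its expectation, which is why no eigenvalue condition arises.

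\paragraph{Computational cost.}
If $x\notin\operatorname{range}(V_j)$, then $g_j(x)=1$ and $\widehat f_j(x)=0$. Otherwise, with $u=x^TV_j^\dagger x$, we have $g_j(x)=u/(1+u)$ and $\widehat f_j(x)=x^TV_j^\dagger\sum_ix_iy_i/(1+u)$. An epoch is thus stored in $\cO(d^2)$ numbers. Kernels are evaluated only at the observed set, by replaying the stored updates. A round costs $\cO(d^3+kd^2\lceil n/N_s\rceil)$ arithmetic operations and one evaluation of $r_s$.

\subsection{Task Weightings}
To learn the prior, let $m\ge2$, $I=\lceil\log_2m\rceil$ and $\mathcal A=\{2^{-1},\dots,2^{-I}\}$. The following definitions apply separately at each $\cB$, which we suppress. For $\alpha\in\mathcal A$, put $\beta^\alpha_1=1-\alpha$ and $\beta^\alpha_j=\alpha/(j(j-1))$ for $j\ge2$. Starting from $r_1^\alpha(a)=1/k$, define
\[
\widehat r_s^{\,\alpha}(a)=\frac{r_s^\alpha(a)w_s(a)}{\ip{r_s^\alpha}{w_s}},\qquad
r_{s+1}^\alpha(a)=\sum_{j=1}^{s}\beta_j^\alpha\,\widehat r^{\,\alpha}_{s+1-j}(a)+\frac{\alpha}{sk}.
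\]
These are probability vectors because $\sum_{j\le s}\beta_j^\alpha=1-\alpha/s$. The learned prior is
\begin{equation}\label{eq:mix}
r_s=\frac{\sum_{\alpha\in\mathcal A}\Omega_s^\alpha r_s^\alpha}{\sum_{\alpha\in\mathcal A}\Omega_s^\alpha},
\qquad \Omega_s^\alpha=\prod_{i<s}\ip{r_i^\alpha}{w_i}.
\end{equation}
Evaluating it at one set takes $\cO(km^2\log m)$ operations once the stored summaries have been evaluated there.

\section{Theoretical Analysis}
\subsection{Common Assumption and Transfer Complexity}
All upper bounds use the following assumption.

\begin{assumption}[Bounded losses]\label{ass:bound}
For a known $Y>0$, almost surely $|\ell_{s,t}|\le Y$ and $|\ip{b_{s,t,a}}{\theta_{s,t}}|\le Y$ for all $s,t,a$.
\end{assumption}

Let $\cB^0\sim\cP$ be a ghost set, independent of the interaction. For any prior $r_s$ chosen before task $s$, we follow \cite{LXX} and define the transfer complexity
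\[
\Gamma_s(\pi)=\E\bigl[-\log r_s(\pi(\cB^0)\mid\cB^0)\bigr].
\]
The uniform prior has $\Gamma_s(\pi)=\log k$. For $\bar\Gamma>0$, write
\[
N(\bar\Gamma)=\Bigl\lceil\sqrt{5dn/(2\bar\Gamma)}\Bigr\rceil.
\]

\subsection{Unknown Context Distribution}
\begin{theorem}[Per-task bound]\label{thm:task}
Under Assumption~\ref{ass:bound}, for every $\cP$, every prior $r_s$, every integer $N_s\ge1$ and every $\cF_{s,1}$-measurable policy $\pi$,
\begin{equation}\label{eq:untuned}
\Reg_s(\pi)\le Y\Bigl(6N_s\Gamma_s(\pi)+\frac{15dn}{N_s}\Bigr).
\end{equation}
If $\Gamma_s(\pi)\le\bar\Gamma_s$ for a deterministic $\bar\Gamma_s>0$ and $N_s=N(\bar\Gamma_s)$, then
\begin{equation}\label{eq:tuned}
\Reg_s(\pi)\le20Y\sqrt{dn\bar\Gamma_s}.
\end{equation}
\end{theorem}

The dimension enters only as a bound on the rank of a Gram matrix. It can therefore be replaced by any known bound on the dimension of the span of the contexts.

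\begin{corollary}[One task without a simulator]\label{cor:single}
With the uniform prior and epoch length $N(\log k)$, LSEW has regret at most $20Y\sqrt{dn\log k}$. If contexts and loss vectors have norms at most known constants $L$ and $R$, another prior and epoch length give regret at most $20Yd\sqrt{n\log(1+2LRn/Y)}+Y$. Both versions run in $\mathrm{poly}(d,k,n)$ time.
\end{corollary}

In the normalization of \cite{vE}, $Y=L=1$ and $R=\sqrt d$. Choosing the better version gives the rate $\tO(\min\{d\sqrt n,\sqrt{dn\log k}\})$ asked for there.

\subsection{Meta Transfer Analysis}
We first take the hypotheses of the main theorem of \cite{LXX}. Let $\cP=\mathcal D^k$, where the support of $\mathcal D$ has diameter $\Delta\in(0,\infty)$. Project $\Theta_s$ onto the span of differences of support points, assume the projection is nonzero, and normalize it to a unit vector $v_s$. Put $\operatorname{gap}_s(\cB)=\min_{a\ne\pi_s(\cB)}\ip{b_a-b_{\pi_s(\cB)}}{v_s}$.

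\begin{assumption}[Margin and prior accuracy \cite{LXX}]\label{ass:margin}
There is a nondecreasing $F:[0,\infty)\to[0,1]$ with $F(0+)=0$ and $\mathbb P(\operatorname{gap}_s(\cB^0)\le x\mid\cF_{s,1})\le F(x)$ for $x>0$. The prior is $r_s(a\mid\cB)\propto\exp(-\mu_s\ip{b_a}{h_s})$, where $h_s$ is chosen before task $s$, $\|h_s\|\le1$ and $\mu_1=0$. For $s\ge2$, the numbers $\mu_s,\varepsilon_s>0$ and $\delta_s\in[0,1]$ are deterministic, and $\mathbb P(\|h_s-v_s\|>\varepsilon_s)\le\delta_s$.
\end{assumption}

As in \cite{LXX}, let $\Phi_F(\mu)=\int_0^\infty e^{-y}F(y/\mu)\,dy$, $B_1=\log k$, and
\[
B_s=(k-1)e^{\mu_s\Delta\varepsilon_s}\Phi_F(\mu_s)+\delta_s(\log k+\mu_s\Delta),\qquad s\ge2.
\]

\begin{theorem}[Transfer regret with supplied priors]\label{thm:transfer}
Under Assumptions~\ref{ass:bound} and~\ref{ass:margin}, Meta-LSEW with $N_s=N(B_s)$ satisfies
\[
\Reg_{1:m}\le20Y\sqrt{dn}\sum_{s=1}^m\sqrt{B_s}.
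\]
If $\mu_s\to\infty$, $\sup_s\mu_s\varepsilon_s<\infty$ and $\delta_s(1+\mu_s)\to0$, the sum is $o(m)$.
\end{theorem}

This result also recovers the known-distribution bound of \cite{LXX} up to an absolute constant. That bound is $2\sqrt{nA_\zeta}\sum_s\sqrt{B_s}$. Here $A_\zeta$ is at least $d_{\mathcal U}Y^2/2$ plus a term proportional to a condition number, and $d_{\mathcal U}$ is the rank of the context covariance. Our $d$ can be taken to be $d_{\mathcal U}+1$, and the condition number is absent.

We now drop Assumption~\ref{ass:margin}. Let $u(a\mid\cB)=m^{-1}|\{s:\pi_s(\cB)=a\}|$ be the fraction of tasks for which $a$ is optimal in $\cB$. Define
\[
H=\E\,\mathrm{Ent}(u(\cdot\mid\cB^0)),\qquad
M=\E\,|\operatorname{supp}u(\cdot\mid\cB^0)|,\qquad
\mathcal C=8H+\frac{4M\log(km)}m.
\]
Always $H\le\log k$ and $M\le k$. If the task means point in at most $K$ directions, in any order and with no labels revealed, then $H\le\log K$ and $M\le K$.

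\begin{theorem}[Transfer regret with learned priors]\label{thm:learn}
Under Assumption~\ref{ass:bound}, Meta-LSEW with the priors \eqref{eq:mix} and a common epoch length $N$ satisfies
\[
\frac{\Reg_{1:m}}m\le Y\Bigl(6N\mathcal C+\frac{15dn}N+13d\Bigr).
\]
If $\mathcal C\le\bar{\mathcal C}$ and $N=N(\bar{\mathcal C})$, then $\Reg_{1:m}/m\le Y\bigl(20\sqrt{dn\bar{\mathcal C}}+13d\bigr)$.
\end{theorem}

When the whole environment is fixed in advance, no bound on $\mathcal C$ is needed.

\begin{corollary}[Unknown task similarity]\label{cor:adapt}
Suppose in addition that all loss vectors are deterministic, and that the conditional law of $\ell_{s,t}$ depends only on $(s,t,\cB_{s,t},A_{s,t})$. Let $m\ge2$ and $Q=1+\lfloor\log_2n\rfloor$. A polynomial-time algorithm that knows neither $\cP$, $H$ nor $M$ achieves
\[
\frac{\Reg_{1:m}}m\le Y\Bigl(78\sqrt{dnH}+43d+\frac{30nQM\log(km)}{\sqrt m}\Bigr).
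\]
\end{corollary}

\subsection{Lower Bound}
\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d,k\ge2$, $0<\Gamma\le\min\{\log k,d-1\}$ and $n\min\{\Gamma,1\}\ge d^2$. There are a product law $\cP=\mathcal D^k$ and a prior $r$ such that:
\begin{enumerate}
\item Every task sequence has $H\le\Gamma$, and $\Gamma_s(\pi_s)\le\Gamma$ for all $s$ when $r_s=r$.
\item For every $m$ and every learner, even one that knows $\cP$, some deterministic sequence of noiseless tasks with $Y=1$ has $\Reg_{1:m}\ge c\,m\sqrt{dn\Gamma}$.
\end{enumerate}
\end{theorem}

In this range \eqref{eq:tuned} is optimal up to a constant. Also $d\le\sqrt{dn\Gamma}$ there, so Corollary~\ref{cor:adapt} is optimal over sequences with $H\le\Gamma$ as $m\to\infty$. Table~\ref{tab} collects the comparisons.

\begin{table}[ht]
\centering\small
\caption{Guarantees for oblivious tasks with $Y=1$. No row uses a simulator.}\label{tab}
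\begin{tabular}{lll}
\toprule
Result & Regret & Main qualification\\
\midrule
One task, \cite{LWZ} & $\tO(d\sqrt n)$ & Time $n^{\Omega(d)}$\\
One task, \cite{vE} & $\tO(\min\{d^2\sqrt n,\sqrt{d^3n\log k}\})$ & Oracle-efficient\\
One task, Cor.~\ref{cor:single} & $20\sqrt{dn\log k}$ or $\tO(d\sqrt n)$ & Time $\mathrm{poly}(d,k,n)$\\
\midrule
Transfer, \cite{LXX} & $2\sqrt{nA_\zeta}\sum_s\sqrt{B_s}$ & Known law, condition number\\
Transfer, \cite{LXX} & $n^{2/3}\sum_sB_s^{1/3}$ in leading order & Eigenvalue bound\\
Transfer, Thm.~\ref{thm:transfer} & $20\sqrt{dn}\sum_s\sqrt{B_s}$ & Neither is needed\\
Transfer, Cor.~\ref{cor:adapt} & $\cO(m\sqrt{dnH}+md)+o(m)$ & Environment fixed in advance\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For oblivious tasks, not knowing the context distribution costs only a constant factor in the worst-case rate $\sqrt{dn\Gamma}$. The optimistic estimates that give this rate also let the outer learner compete with the true optimal policies without identifying them. Three questions remain. The first is whether the same rate holds against an adversary that adapts within a task, where our symmetry argument fails. The second is whether it can be reached with only a linear optimization oracle. The third is whether the additive term $d$ in Theorem~\ref{thm:learn} is necessary.

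\begin{thebibliography}{99}\small
\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem{AW} K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem{BH} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem{BW} O.~Bousquet and M.~Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3, 2002.
\bibitem{BCB} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Found. Trends Mach. Learn.}, 5(1), 2012.
\bibitem{Dai} Y.~Dai, H.~Luo, C.-Y.~Wei and J.~Zimmert. Refined regret for adversarial MDPs with linear function approximation. \emph{ICML}, 2023.
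\bibitem{Elias} P.~Elias. Interval and recency rank source coding: two on-line adaptive variable-length schemes. \emph{IEEE Trans. Inf. Theory}, 33(1), 1987.
\bibitem{FW} J.~Forster and M.~Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. Syst. Sci.}, 64(1), 2002.
\bibitem{Hoeffding} W.~Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 22(4), 1951.
\bibitem{Ito} S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem{Khodak} M.~Khodak, I.~Osadchiy, K.~Harris, M.-F.~Balcan, K.~Levy, R.~Meir and Z.~S.~Wu. Meta-learning adversarial bandit algorithms. \emph{NeurIPS}, 2023.
\bibitem{LXX} H.~Li, J.~Xu and Z.~Xie. Meta-LinEXP3: online-within-online learning for adversarial linear contextual bandits. arXiv:2609.09907, 2026.
\bibitem{LWZhou} H.~Liu, C.-Y.~Wei and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
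\bibitem{LWZ} H.~Liu, C.-Y.~Wei and J.~Zimmert. Bypassing the simulator: near-optimal adversarial linear contextual bandits. \emph{NeurIPS}, 2023.
\bibitem{MZ} L.~Maynard-Zhang, Z.~Xiong, K.~Jamieson and M.~Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.
\bibitem{NO} G.~Neu and J.~Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. \emph{COLT}, 2020.
\bibitem{Osadchiy} I.~Osadchiy, K.~Levy and R.~Meir. Online meta-learning in adversarial multi-armed bandits. arXiv:2205.15921, 2022.
\bibitem{SZ} J.~Schneider and J.~Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. \emph{NeurIPS}, 2023.
\bibitem{vE} T.~van Erven, J.~Mayo, J.~Olkhovskaya and C.-Y.~Wei. An improved algorithm for adversarial linear contextual bandits via reduction. \emph{NeurIPS}, 2025. Revised as arXiv:2508.11931, June 2026.
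\bibitem{Vovk} V.~Vovk. Competitive on-line statistics. \emph{Int. Statist. Rev.}, 69(2), 2001.
\end{thebibliography}

\appendix
\section{Proofs of the Theoretical Results}\label{app}
By rescaling the losses and loss vectors, we assume $Y=1$.

\subsection{Recorded Samples and the Estimator}
In this subsection and the next, we fix one epoch and condition on the history $\cF_0$ at its start. The kernel $q$, the comparator $\pi$ and the epoch's loss vectors $\theta_1,\dots,\theta_\tau$ are then deterministic. Let $\cF_i$ be the history after $i$ rounds of the epoch. Let $\nu_q$ be the law of $b_A$ when $\cB\sim\cP$ and $A\sim q(\cdot\mid\cB)$. By Assumption~\ref{ass:bound}, $\cP$-almost every set satisfies $|\ip{b_a}{\theta_l}|\le1$ for all $a$ and $l$. In particular, $|\ip{x_i}{\theta_l}|\le1$ almost surely for all $i$ and $l$.

\begin{lemma}[Recorded samples]\label{lem:iid}
The vectors $x_1,\dots,x_\tau$ are i.i.d.\ with law $\nu=\frac12\nu_q+\frac12\delta_0$, where $\delta_0$ is the point mass at zero. The errors $\zeta_i=y_i-\ip{x_i}{\theta_i}$ satisfy $\E[\zeta_i\mid\cF_{i-1},x_1,\dots,x_j]=0$ for $i\le j\le\tau$.
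\end{lemma}

\begin{proof}
Given $\cF_{i-1}$ and $\cB_i$, the event $\{A_i=a,\ \xi_i=1\}$ has probability $q(a\mid\cB_i)/2$. So $x_i$ has law $\nu$ given $\cF_{i-1}$. This proves the first claim and shows that $(x_{i+1},\dots,x_j)$ is independent of $\cF_i$.

Given $(\cF_{i-1},\cB_i,A_i)$, the coin $\xi_i$ is independent of $\ell_i$. Since $\zeta_i=\xi_i(\ell_i-\ip{b_{i,A_i}}{\theta_i})$, we get $\E[\zeta_i\mid\cF_{i-1},x_i]=0$. Conditioning further on a vector independent of $\cF_i$ does not change this.
\end{proof}

\begin{lemma}[Bias and variance]\label{lem:est}
Let $1\le j\le\tau$ and $G_j(x)=\E g_j(x)$. Fix $x\in\R^d$ such that $z=j^{-1}\sum_{l\le j}\ip x{\theta_l}$ lies in $[-1,1]$. Then
\begin{equation}\label{eq:bv}
|\E f_j(x)-z|\le\tfrac32G_j(x),\qquad \E(f_j(x)-z)^2\le2G_j(x).
\end{equation}
Moreover, $0\le g_j\le1$ everywhere, and
\begin{equation}\label{eq:lev}
\int G_j\,d\nu_q\le\frac{2d}{j+1}.
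\end{equation}
\end{lemma}

\begin{proof}
Write $W=V_j+xx^T$, $g=g_j(x)$, $\widehat f=\widehat f_j(x)$ and $c_i=x^TW^\dagger x_i$. Since $x\in\operatorname{range}(W)$,
\begin{equation}\label{eq:id}
\sum_ic_ix_i=(W-xx^T)W^\dagger x=(1-g)x,\qquad
\sum_ic_i^2=x^TW^\dagger\sum_ic_ix_i=g-g^2.
\end{equation}
The second identity holds for every $x$ and gives $0\le g\le1$.

We have $\widehat f=S+\sum_ic_i\zeta_i$, where $S=\sum_ic_i\ip{x_i}{\theta_i}$. By Lemma~\ref{lem:iid}, given $x_1,\dots,x_j$ the $\zeta_i$ are centered and uncorrelated. Their conditional variances are at most $1-\ip{x_i}{\theta_i}^2$, because $|y_i|\le1$. Therefore
\begin{equation}\label{eq:split}
\E\widehat f=\E S,\qquad
\E(\widehat f-z)^2\le\E\Bigl[(S-z)^2+g-g^2-\sum_ic_i^2\ip{x_i}{\theta_i}^2\Bigr].
\end{equation}
The $x_i$ are i.i.d.\ and $W$ is a symmetric function of them. Hence the right-hand sides in \eqref{eq:split} are unchanged if each $\theta_i$ is replaced by $\theta_{\sigma(i)}$, for an independent uniform permutation $\sigma$ of $[j]$.

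Fix the $x_i$. Put $a_{il}=c_i\ip{x_i}{\theta_l}$ and $v=j^{-1}\sum_{i,l}a_{il}^2$, so that $v\le\sum_ic_i^2\le g$. Averaging over $\sigma$ and using \eqref{eq:id},
\[
\E_\sigma\sum_ia_{i\sigma(i)}=(1-g)z,\qquad \E_\sigma\sum_ia_{i\sigma(i)}^2=v.
\]
For $j\ge2$, Hoeffding's formula \cite{Hoeffding} states that $\sum_ia_{i\sigma(i)}$ has variance $(j-1)^{-1}\sum_{i,l}\widetilde a_{il}^{\,2}$. Here $\widetilde a$ is obtained from $a$ by subtracting the row and column means and adding the overall mean. This operation is an orthogonal projection, so the variance is at most $jv/(j-1)\le2v$. For $j=1$ the variance is zero. Substituting in \eqref{eq:split} gives
\[
\E\widehat f-z=-zG_j(x),\qquad
\E(\widehat f-z)^2\le\E[g^2z^2+2v+g-g^2-v]\le2G_j(x).
\]
Clipping cannot increase the distance to $z$. It moves $\widehat f$ by
\[
(|\widehat f|-2)_+\le(|\widehat f-z|-1)_+\le\tfrac14(\widehat f-z)^2,
\]
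whose expectation is at most $G_j(x)/2$. This proves \eqref{eq:bv}.

For \eqref{eq:lev}, draw an independent $x_0\sim\nu$ and let $U=\sum_{i=0}^jx_ix_i^T$. The $j+1$ numbers $x_i^TU^\dagger x_i$ are identically distributed and sum to $\operatorname{rank}(U)\le d$. Thus $\E g_j(x_0)\le d/(j+1)$. Finally, $\nu_q\le2\nu$.
\end{proof}

\subsection{Regret in One Epoch}
For a kernel $q$, abbreviate $q[\pi]=q(\pi(\cB^0)\mid\cB^0)$.

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose $q[\pi]>0$ almost surely. The expected regret $\mathcal R$ against $\pi$ in the epoch satisfies both
\begin{align}
\mathcal R&\le\frac1\eta\E\log\frac1{q[\pi]}+10.5\,\eta d\tau,\label{eq:last}\\
\mathcal R&\le\frac1\eta\E\log\frac{q^+[\pi]}{q[\pi]}+10.5\,\eta d\tau+13d.\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
The kernel $p_i$ is $\cF_{i-1}$-measurable and $\cB_i$ is fresh. We may therefore evaluate the regret of every round on the ghost set. Fix $\cB^0=(b_1,\dots,b_k)$ and suppress it. Put $a^\star=\pi(\cB^0)$ and
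\[
l_i(a)=\ip{b_a}{\theta_i},\qquad z_j=\frac1j\sum_{i\le j}l_i,\qquad \bar G_j=\sum_aq(a)G_j(b_a).
\]
Then $\mathcal R$ is the average over $\cB^0$ of $\sum_i\E\ip{p_i}{l_i}-\tau z_\tau(a^\star)$. By \eqref{eq:lev}, the average of $j\bar G_j$ over $\cB^0$ is at most $2d$.

\emph{Step 1: a full-information learner.}
For $i\le\tau+1$, let $p_i^*(a)\propto q(a)\exp(-\eta\sum_{t<i}l_t(a))$. These vectors are deterministic. Since $\eta\tau\le1/6$, they satisfy $p_i^*\le e^{1/3}q\le1.4q$. Let $Z=\sum_aq(a)e^{-\eta\tau z_\tau(a)}$. Then $\log Z=\sum_{i\le\tau}\log\ip{p_i^*}{e^{-\eta l_i}}$, and Hoeffding's lemma gives
\begin{equation}\label{eq:hedge}
\sum_{i\le\tau}\ip{p_i^*}{l_i}\le-\frac{\log Z}\eta+\frac{\eta\tau}2.
\end{equation}

\emph{Step 2: tracking that learner.}
We have $p_1=p_1^*$. For $i\ge2$, set $j=i-1$, $\lambda=\eta j\le1/6$ and $e(a)=f_j(b_a)-z_j(a)$. For $u\in[0,1]$, define the distribution and function
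\[
\rho_u(a)\propto q(a)\exp[-\lambda(z_j(a)+ue(a))],\qquad \phi(u)=\ip{\rho_u}{l_i}.
\]
Thus $\rho_0=p_i^*$ and $\rho_1=p_i$. The entries of $z_j+ue$ lie in $[-2,2]$, so $\rho_u\le2q$. Differentiating,
\begin{align*}
\phi'(0)&=-\lambda\sum_ap_i^*(a)\bigl(l_i(a)-\phi(0)\bigr)e(a),\\
\phi''(u)&=\lambda^2\sum_a\rho_u(a)\bigl(l_i(a)-\phi(u)\bigr)\bigl(e(a)-\ip{\rho_u}e\bigr)^2\le4\lambda^2\sum_aq(a)e(a)^2.
\end{align*}
The coefficients of $e(a)$ in $\phi'(0)$ are deterministic, so only the bias of $f_j$ enters $\E\phi'(0)$. By \eqref{eq:bv}, $\E\phi'(0)\le2\cdot1.4\cdot1.5\,\lambda\bar G_j$. Taylor's theorem and the second bound in \eqref{eq:bv} now give
\[
\E\ip{p_i-p_i^*}{l_i}\le(4.2\lambda+4\lambda^2)\bar G_j\le5\eta j\bar G_j.
\]
The average of the right side over $\cB^0$ is at most $10\eta d$. Together with \eqref{eq:hedge}, this yields
\begin{equation}\label{eq:mixloss}
\mathcal R\le\E_{\cB^0}\Bigl[-\frac{\log Z}\eta-\tau z_\tau(a^\star)\Bigr]+10.5\,\eta d\tau.
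\end{equation}
Since $Z\ge q(a^\star)e^{-\eta\tau z_\tau(a^\star)}$, we obtain \eqref{eq:last}.

\emph{Step 3: the update.}
Now let $\lambda=\eta\tau\le1/6$ and $D(a)=z_\tau(a)-\widetilde f(b_a)$. Lemma~\ref{lem:est} and $g_\tau^2\le g_\tau$ give
\[
0\le\E D(a)\le3G_\tau(b_a),\qquad
\E D(a)^2\le\bigl(4+\tfrac92\bigr)G_\tau(b_a)\le9G_\tau(b_a).
\]
Also $\lambda D(a)\le3/4$. By the definition of $q^+$,
\[
\log\frac{q^+(a^\star)}{q(a^\star)}=-\lambda z_\tau(a^\star)-\log Z+\lambda D(a^\star)-\log\sum_ap^*_{\tau+1}(a)e^{\lambda D(a)}.
\]
Using $\log y\le y-1$, and $e^y\le1+y+y^2$ for $y\le1$, the expectation of the last logarithm is at most $1.4(3\lambda+9\lambda^2)\bar G_\tau\le6.3\lambda\bar G_\tau$. Since $\E D(a^\star)\ge0$,
\[
-\frac{\log Z}\eta-\tau z_\tau(a^\star)\le\frac1\eta\E\log\frac{q^+(a^\star)}{q(a^\star)}+6.3\,\tau\bar G_\tau.
\]
Averaging over $\cB^0$ and inserting the result in \eqref{eq:mixloss} proves \eqref{eq:step}.
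\end{proof}

\subsection{Supplied Priors}
\begin{proof}[Proof of Theorem~\ref{thm:task}]
We may assume $\Gamma_s(\pi)<\infty$. Then $r_s[\pi]>0$ almost surely, and each update changes $\log q[\pi]$ by a bounded amount. Apply \eqref{eq:last} to the final epoch and \eqref{eq:step} to the others, of which there are at most $n/N_s$. After taking total expectations, the logarithms telescope:
\[
\Reg_s(\pi)\le\frac{\Gamma_s(\pi)}\eta+10.5\,\eta dn+\frac{13dn}{N_s}.
\]
Substituting $\eta=1/(6N_s)$ gives \eqref{eq:untuned}.

For $N_s=N(\bar\Gamma_s)$, this is at most $2\sqrt{90\,dn\bar\Gamma_s}+6\bar\Gamma_s\le19\sqrt{dn\bar\Gamma_s}+6\bar\Gamma_s$. If $\bar\Gamma_s\le dn/36$, then \eqref{eq:tuned} follows. Otherwise it follows from the trivial bound $\Reg_s(\pi)\le2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
The first claim is \eqref{eq:tuned} with $\bar\Gamma_s=\log k$. For the second, scan $b_1,\dots,b_k$ in order. Keep a vector if it is farther than $1/(Rn)$ from all those already kept. By comparing volumes, at most $(1+2LRn)^d$ vectors are kept. Take the uniform prior on them, and let $\pi$ choose the first kept vector nearest to $b_{\pi_s(\cB)}$. Then $\Gamma_s(\pi)\le d\log(1+2LRn)$ and $\Reg_s\le\Reg_s(\pi)+1$. Apply \eqref{eq:tuned}. The scan takes $\cO(k^2d)$ operations, and undoing the rescaling replaces $R$ by $R/Y$.
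\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The inequality $\Gamma_s(\pi_s)\le B_s$ is from \cite{LXX}, and we recall the argument. It is an equality for $s=1$. For $s\ge2$, on the event $\|h_s-v_s\|\le\varepsilon_s$, every $a\ne\pi_s(\cB^0)$ has $\ip{b_a-b_{\pi_s(\cB^0)}}{h_s}\ge\operatorname{gap}_s(\cB^0)-\Delta\varepsilon_s$. Hence
\[
-\log r_s[\pi_s]\le(k-1)e^{\mu_s\Delta\varepsilon_s}e^{-\mu_s\operatorname{gap}_s(\cB^0)}.
\]
Integration by parts bounds the conditional mean of the last factor by $\Phi_F(\mu_s)$. Off that event, $-\log r_s[\pi_s]\le\log k+\mu_s\Delta$. This proves the inequality.

The gap is at most $\Delta$, so $F(\Delta)=1$ and $B_s>0$. Summing \eqref{eq:tuned} with $\bar\Gamma_s=B_s$ gives the regret bound. Under the limit conditions, dominated convergence gives $\Phi_F(\mu_s)\to0$. Thus $B_s\to0$ and $\sum_{s\le m}\sqrt{B_s}=o(m)$.
\end{proof}

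\subsection{Learned Priors}
The final reference kernel of task $s$ is proportional to $r_sw_s$. Applying \eqref{eq:step} to all $\lceil n/N\rceil$ epochs shows that the expected regret of task $s$, given $\cF_{s,1}$, is at most
\begin{equation}\label{eq:post}
6N\,\E\Bigl[\log\frac{w_s(\pi_s(\cB^0)\mid\cB^0)}{\ip{r_s(\cdot\mid\cB^0)}{w_s(\cdot\mid\cB^0)}}\Bigm|\cF_{s,1}\Bigr]+\frac{15dn}N+13d.
\end{equation}
The next lemma bounds the sum of these logarithms on every sample path.

\begin{lemma}[Mixing past posteriors]\label{lem:mix}
Let $1\le m'\le m$, let $w_1,\dots,w_{m'}\in(0,\infty)^k$, and define $r_s$ by \eqref{eq:mix}. For any $a_1,\dots,a_{m'}\in[k]$ with empirical distribution $u$,
\[
\sum_{s\le m'}\log\frac{w_s(a_s)}{\ip{r_s}{w_s}}\le8m'\,\mathrm{Ent}(u)+4|\operatorname{supp}u|\log(km).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mix}, $\prod_s\ip{r_s}{w_s}=I^{-1}\sum_\alpha\prod_s\ip{r_s^\alpha}{w_s}$. For each $\alpha\in\mathcal A$, the sum in the lemma is therefore at most
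\[
\log I+\sum_s\log\frac{\widehat r_s^{\,\alpha}(a_s)}{r_s^\alpha(a_s)}.
\]
At the first occurrence of an action, $r_s^\alpha(a_s)\ge\alpha/(km)\ge1/(2km^2)$. At a later occurrence, let $j_s$ be the time since the previous one. Then $r_s^\alpha(a_s)\ge\beta_{j_s}^\alpha\widehat r^{\,\alpha}_{s-j_s}(a_s)$. Telescoping along the occurrences of each action, and using $\widehat r^{\,\alpha}_s\le1$, bounds the display by
\[
\log I+|\operatorname{supp}u|\log(2km^2)+\Sigma,\qquad \Sigma=\sum_{\text{later occurrences }s}-\log\beta_{j_s}^\alpha.
\]

Suppose action $a$ occurs $m_a\ge1$ times. Its $m_a-1$ recurrence times, together with one extra term equal to $1$, sum to at most $m'$. Jensen's inequality gives
\[
\sum_s\log j_s\le\sum_am_a\log(m'/m_a)=m'\,\mathrm{Ent}(u).
\]
Fix a most frequent action and let $\epsilon=1-\max_au(a)$. Each of its recurrence intervals of length at least two contains an occurrence of another action. So at most $2\epsilon m'$ of all the $j_s$ exceed $1$. We have $-\log\beta_1^\alpha\le2\alpha$, and $-\log\beta_j^\alpha\le\log(1/\alpha)+2\log j$ for $j\ge2$. Hence
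\[
\Sigma\le m'\bigl[2\alpha+2\epsilon\log(1/\alpha)+2\,\mathrm{Ent}(u)\bigr].
\]

If $\epsilon=0$, take $\alpha=2^{-I}$, so that $\Sigma\le2$. Otherwise $1/m\le\epsilon<1$, and some $\alpha\in\mathcal A$ lies in $[\epsilon/2,\epsilon]$. Now $\mathrm{Ent}(u)\ge-\log(1-\epsilon)\ge\epsilon$. Also $\mathrm{Ent}(u)\ge\epsilon\log(1/\epsilon)$, since each of the other actions has mass at most $\epsilon$. Therefore $\Sigma\le(6+2\log2)m'\,\mathrm{Ent}(u)\le8m'\,\mathrm{Ent}(u)$. Finally, for $k,m\ge2$, both $\log I+2$ and $\log(2km^2)$ are at most $2\log(km)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Sum \eqref{eq:post} over the tasks and take expectations. Lemma~\ref{lem:mix}, applied at $\cB^0$ with $a_s=\pi_s(\cB^0)$, bounds the expected sum of the logarithms by $m\mathcal C$. The tuning is the same as in the proof of Theorem~\ref{thm:task}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
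Keep one copy of Meta-LSEW for each $N\in\{1,2,4,\dots,2^{Q-1}\}$, and let $\gamma=1/(Q\sqrt m)$. At the start of each task, draw a fresh label. It equals each $N$ with probability $\gamma$ and is blank otherwise. A task with label $N$ is played by copy $N$, which stores its summary. Each copy builds its prior \eqref{eq:mix} from its own stored summaries only.

On a blank task, EXP3 selects the copy that plays, and no summary is stored. EXP3 receives the total observed loss, rescaled from $[-n,n]$ to $[0,1]$. On a labeled task it receives zero loss. With $Q$ arms and $m$ rounds of possibly history-dependent losses in $[0,1]$, EXP3 has expected regret at most $\sqrt{2mQ\log Q}$ against each fixed arm \cite[Theorem 3.1]{BCB}.

Fix $N$, and let $S$ be the set of tasks with label $N$. Let $\varrho_s$ be the expected regret that copy $N$ would incur on task $s$, given the past. It does not depend on the label of task $s$, so $\E\sum_{s\in S}\varrho_s=\gamma\sum_s\E\varrho_s$. At $\cB^0$, let $a_s=\pi_s(\cB^0)$, and let $u_S$ be the empirical distribution of $(a_s)_{s\in S}$. Entropy is at most cross-entropy, so
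\[
\E\bigl[|S|\,\mathrm{Ent}(u_S)\bigr]\le\E\sum_{s\in S}-\log u(a_s\mid\cB^0)=\gamma mH,
\]
where an empty $S$ contributes zero. Applying \eqref{eq:post} and Lemma~\ref{lem:mix} along $S$ gives
\begin{equation}\label{eq:copy}
\sum_s\E\varrho_s\le m\Bigl(48NH+\frac{15dn}N+13d\Bigr)+\frac{24NM\log(km)}\gamma.
\end{equation}

The labeled tasks cost at most $2nQ\gamma m=2n\sqrt m$. The blank tasks cost at most $(1-Q\gamma)\sum_s\E\varrho_s+2n\sqrt{2mQ\log Q}$. The right side of \eqref{eq:copy} is nonnegative, $N\le n$, and $2\log Q\le Q$. Therefore
\[
\Reg_{1:m}\le m\Bigl(48NH+\frac{15dn}N+13d\Bigr)+30nQM\sqrt m\log(km).
\]
If $H>dn$, the claim follows from $\Reg_{1:m}\le2nm$. Otherwise, take the largest available $N$ not exceeding $\min\{n,\sqrt{dn/H}\}$, with $dn/0=\infty$. It is at least half of this minimum, so the bracket is at most $78\sqrt{dnH}+43d$.
\end{proof}

\subsection{Lower Bound}
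\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a standard hypercube argument of Assouad type, with a random number of informative actions.

\emph{Contexts.}
Let $D=d-1$ and $\rho=(e^\Gamma-1)/k<1$. Under $\mathcal D$, a context is \emph{active} with probability $\rho$, and it then equals $(1,\sigma)$ with $\sigma$ uniform on $\{\pm1\}^D$. Otherwise it equals $(1,0)$. Let $J\sim\mathrm{Bin}(k,\rho)$ count the active contexts in a set. The action $\pi_s(\cB)$ is always an active action or the first inactive one. Let $r$ be uniform on these actions. Both $H$ and $\Gamma_s(\pi_s)$ are then at most $\E\log(1+J)\le\log(1+\rho k)=\Gamma$, which proves the first claim. Put
\[
p=\mathbb P(J\ge1)\ge1-e^{-\Gamma}\ge\tfrac12\min\{\Gamma,1\},\qquad \psi(j)=\min\{\log(1+j),D\}.
\]

\emph{Losses.}
Let $c_1=1/200$, $c_0=c_1/18$ and $\epsilon=c_0/\sqrt{np}$. The assumption on $n$ gives $\epsilon D\le1/2$. Independently for each task, draw $\omega$ uniformly from $\{\pm1\}^D$ and set $\theta_t=(U_t,-\epsilon\omega)$. The $U_t$ are i.i.d.\ with density $\varphi^2$, where $\varphi(x)=\sqrt2\cos(\pi x)\mathbf 1\{|x|\le1/2\}$. All losses lie in $[-1,1]$.

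Call $\ip\sigma\omega$ the gain of an active action, and let inactive actions have gain zero. The policy $\pi_s$ maximizes the gain, and the regret of a round is $\epsilon$ times the difference of gains. Earlier tasks are independent of the current one and can be treated as internal randomness of the learner. It suffices to bound the expected regret of one task from below. Averaging over the draws then yields a deterministic sequence.

\emph{Gain of the comparator.}
Given $J=j\ge1$, split the $D$ coordinates into $\kappa=\lceil\psi(j)/3\rceil$ blocks, each of size at least $D/(2\kappa)$. A sum of $l$ random signs has fourth moment at most $3l^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt l/2$ with probability at least $3/32>e^{-3}$. Hence an active action has gain at least $\sqrt{\kappa D/8}\ge\sqrt{D\psi(j)/24}$ with probability at least $e^{-3\kappa}\ge e^{-3}/(1+j)$. The $j$ gains are independent, so one of them is this large with probability at least $1-\exp(-e^{-3}/2)$.

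To account for sets in which every available gain is negative, write $X$ for the largest available gain. We have shown that
\begin{equation}\label{eq:pos}
\E[X_+\mid J=j]\ge c_1\sqrt{D\psi(j)}.
\end{equation}
If $j<k$, an inactive action is available and $X=X_+$. If $j=k\ge2$, fix $x>0$ and let $t\le1/2$ be the probability that one gain exceeds $x$. By symmetry, $\mathbb P(X<-x)=t^k\le t/2\le\mathbb P(X>x)/2$. In both cases,
\begin{equation}\label{eq:comp}
\E[X\mid J=j]\ge\tfrac12\E[X_+\mid J=j]\ge\tfrac12c_1\sqrt{D\psi(j)}.
\end{equation}
For $j=k$ we also have $\mathbb P(X>x)\ge2t-t^2\ge3t^2\ge3\,\mathbb P(X<-x)$. So the factor $\frac12$ in \eqref{eq:comp} can be replaced by $\frac23$, and we use this form below.

\emph{Gain of the learner.}
Since $\int(\varphi')^2=\pi^2$, we have $\int(\varphi(x)-\varphi(x-2\epsilon))^2dx\le4\pi^2\epsilon^2$. The Hellinger affinity of two shifts of $\varphi^2$ at distance $2\epsilon$ is therefore at least $1-2\pi^2\epsilon^2$. Flipping $\omega_i$ shifts the observed loss by $2\epsilon$ if an active action is chosen, and leaves it unchanged otherwise. Given any past observations, the two laws of one round thus have affinity at least $1-2\pi^2\epsilon^2p$. Integrating round by round, the two laws of the observations before any given round have affinity at least $(1-2\pi^2\epsilon^2p)^n\ge1-2\pi^2c_0^2$.

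Affinity is jointly concave, so the same bound holds for the densities $P_\pm$ of these observations given only $\omega_i=\pm1$. Let $\widehat\omega$ be the posterior mean of $\omega$ before the round. Then
\[
\E\widehat\omega_i^2=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2\le4\pi^2c_0^2,
\]
so $\E\|\widehat\omega\|\le2\pi c_0\sqrt D$.

The current set is independent of the past and of $\omega$. Given the past observations and $J=j$, the learner's expected gain is at most the expected maximum of $0$ and $j$ variables of the form $\ip\sigma{\widehat\omega}$. The sub-Gaussian maximal inequality and Cauchy--Schwarz bound this by $\|\widehat\omega\|\sqrt{2\psi(j)}$. Its expectation is at most $2\sqrt2\pi c_0\sqrt{D\psi(j)}\le\frac12c_1\sqrt{D\psi(j)}$.

\emph{Conclusion.}
The expected regret of a task is at least
\[
n\epsilon\Bigl(\frac23-\frac12\Bigr)c_1\sqrt D\,\E\sqrt{\psi(J)}=\frac{c_0c_1}6\sqrt{nD}\;\frac{\E\sqrt{\psi(J)}}{\sqrt p}.
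\]
If $\Gamma\le2$, the last ratio is at least $\sqrt{p\log2}\ge\sqrt{\Gamma(\log2)/4}$. If $\Gamma>2$, Chebyshev's inequality gives $\mathbb P(J\ge\rho k/2)\ge1-4/(e^2-1)>1/3$. On that event $\psi(J)\ge\min\{\log((1+e^\Gamma)/2),D\}\ge\Gamma/2$, so the ratio is at least $\sqrt{\Gamma/18}$. Since $D\ge d/2$, summing over the $m$ tasks proves the second claim.
\end{proof}

\end{document}
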